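# Backlog-Based Flow Control in Random Supply Chains with Unknown, Correlated Failures: A Sharp Profit Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matei, Gueye and Baras proposed a flow control algorithm for random supply chains that uses only the node backlogs and the current link states, and stated that it approaches the optimal profit. We show that this statement fails. If every link is active with probability at least $p$, the fraction of the optimal profit that the algorithm guarantees in the limit is exactly $p$. Our main result is that this fraction is a barrier for backlog-based control. For fixed $p$ and $\epsilon$ we construct chains with $N$ nodes and unknown, correlated link failures on which guaranteeing the fraction $p+\epsilon$ requires an average backlog of $2^{\Omega(N)}$, whereas $p-\epsilon$ is attained with polynomial backlog. The bound covers every policy whose only record of the past is the backlog, read with fixed precision or through a map with a fixed Lipschitz constant. It follows from a memory lower bound of $\Omega(1)$ bits per link, which we match on these chains. By contrast, under independent failures, $O(N\log N)$ bits suffice for fixed $p$, polynomially bounded integer capacities and demands, and any fixed loss relative to total capacity.

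## I. Introduction

A supply chain moves a product from a firm, through plants and warehouses, to its markets. The links it uses fail at random, and they often fail together, since one storm or power outage can close most of the routes in a region. The firm may know how often each route is open without knowing which routes tend to survive such an event. This makes it attractive to control the flows by a rule that needs no statistical model and reacts only to the backlog at each facility.

Such a rule was proposed by Matei, Gueye and Baras [5], using the drift method of [3]. Their objective is a concave function of the long-run average flows on the *links*, while their algorithm keeps queues only at the *nodes*. Theorem 5.2 of [5] states that the algorithm comes within $O(1/\delta)$ of the optimal profit with backlog $O(\delta)$, where $\delta$ is a free parameter.

Other methods for optimizing a function of time averages keep one state variable for each argument of the function. In [11] and [9, Ch. 5] these are virtual queues attached to auxiliary variables, and in [12] they are running averages. These works show that the additional variables suffice, but not that a comparable amount of state is necessary. The converse results in [7] and [10] concern delay and convergence time in a fixed network as the optimality gap vanishes. Memory is studied in [2], for delay in load balancing, and in [14], for stability under noisy observations. We know of no earlier lower bound on the memory needed to earn a constant fraction of the optimal long-run utility in a large network.

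In this paper we determine how far the guarantee of the algorithm in [5] can be improved. Let every link be active with probability at least $p$, and measure profit relative to zero flow.

- As $\delta\to\infty$, the algorithm guarantees the fraction $p$ of the optimal profit (Theorem 4.1), and no larger fraction (Proposition 7.1). In particular, Theorem 5.2 of [5] is incorrect.
- On suitable large chains with correlated failures, a policy that does not know the joint failure distribution needs $\Omega(1)$ bits of memory per link to guarantee the fraction $p+\epsilon$ (Theorem 5.1). This holds even for centralized, randomized, time-varying policies that know the availability of every link. If the policy's only record of the past is the node backlog, used at a fixed resolution, that backlog must be exponential in the number of nodes (Corollary 5.1).
- On the same chains, $O(1)$ bits per link suffice for any fixed fraction below one. When failures are independent, $O(p^{-1}\log N)$ bits per node suffice for a fixed loss relative to total capacity, provided that capacities and demands are polynomially bounded integers (Theorem 6.1).

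The lower bound hides useful links among decoys, an idea familiar from lower bounds for matching in data streams [4]. It is also close in spirit to the result that sublinear advice does not improve online matching [6]. In our setting, however, the controller observes infinitely many samples and may rewrite its memory in every slot. Since only long-run averages count, it can attend to a few links at a time. The last result above shows that a small memory does succeed under independent failures, so the construction has to defeat such time sharing.

Sections II and III introduce the model and the classes of policies. Section IV analyzes the algorithm of [5], and Section V proves the lower bound. Section VI gives the matching algorithm. We close with a single-branch example and some remarks.

## II. Supply chain model

We use the single-firm model of [5]. The $N$ nodes form five layers, numbered $0$ to $4$: the firm (node $1$), the manufacturers, the warehouse entrances $i$, the warehouse exits $i'$, and the set $\mathcal R$ of retailers. Nodes in layers $1$ to $3$ are called *internal*. Each link in the set $\mathcal L$ goes from one layer to the next, and $\mathcal L_i$ denotes the set of links leaving node $i$.

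In slot $t\in\{0,1,\dots\}$ the set of active links is $S(t)$ and the demand at retailer $j$ is $d_j(t)$.

*Assumption 2.1:* The pairs $(S(t),d(t))$ are i.i.d. over slots. Links may be dependent within a slot. We write $p_e=P\{e\in S(t)\}$ for the *availability* of link $e$, and $\bar d_j=E\{d_j(t)\}$.

A flow vector $\mu(t)\ge0$ is *admissible* if it vanishes outside $S(t)$ and $\sum_{e\in\mathcal L_i}\mu_e(t)\le c_i$ for every $i\notin\mathcal R$. For a vector $x$ indexed by links, $x_i^{\rm in}$ and $x_i^{\rm out}$ denote its sums over the links entering and leaving $i$.

*Assumption 2.2:* The capacities $c_i$ are positive integers, and $d_j(t)$ is an integer between $0$ and $d_j^{\max}$. We set $C=\sum_i c_i+\sum_j d_j^{\max}$.

*Assumption 2.3:* The profit function is $h(x)=\sum_e h_e(x_e)$. Each $h_e$, the revenue minus the cost of link $e$, is concave and continuously differentiable on $[0,\infty)$, with $h_e(0)=0$ and $h_e'(0)\le G$ for some $G>0$.

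The normalization $h_e(0)=0$ removes fixed revenues and costs, which affect no decision. Throughout, $\log$ has base two.

## III. Formulation of the control problem

A *stationary policy* chooses an admissible flow $\nu(t)$ as a fixed randomized function of $S(t)$. As in problem (13) of [5], the optimal profit $h^*$ is the maximum of $h(x)$ over the means $x=E\{\nu(t)\}$ of stationary policies that satisfy

$$x_i^{\rm in}=x_i^{\rm out}\quad(i\text{ internal}),\qquad x_j^{\rm in}\le\bar d_j\quad(j\in\mathcal R).\tag{1}$$

Let $x^*$ be a maximizer. If $w_1=0$, $w_j\ge0$ for $j\in\mathcal R$, and $s\in[0,1]$, then (1) gives

$$s\sum_{e=(i,j)}(w_j-w_i)x_e^*=s\sum_{j\in\mathcal R}w_j(x^*)_j^{\rm in}\le\sum_{j\in\mathcal R}w_j\bar d_j.\tag{2}$$

For an arbitrary policy, the average flows and the profit are

$$\bar\mu(t)=\frac1t\sum_{\tau<t}E\{\mu(\tau)\},\qquad J=\liminf_{t\to\infty}h(\bar\mu(t)).$$

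The policy is *feasible* if every limit point of $\bar\mu(t)$ satisfies (1). Policies may use an unlimited random seed $\xi$, independent of the states and demands.

*Definition 3.1:* A *policy with summary* $Z(t)$ chooses admissible flows

$$\mu(t)=\phi_t(Z(t),S(t),d(t),\xi).\tag{3}$$

Here $Z(t)$ takes values in a countable set and is any measurable function of $t$, $\xi$, and the states and demands before slot $t$. The policy comes with code lengths $\ell(z)$ satisfying $\sum_z2^{-\ell(z)}\le1$. Its *memory* is

$$M=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}E\{\ell(Z(\tau))\}.$$

A controller with $b$ bits of storage has $M\le b$. The definition charges nothing for the clock, the seed, the current state, or the computation of $Z(t)$ from the full history.

The queues of [5] start empty. There are two at each internal node $i$ and one at each retailer $j$:

$$\begin{aligned}
U_i^1(t+1)&=[U_i^1(t)-\mu_i^{\rm out}(t)]^++\mu_i^{\rm in}(t),\\
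U_i^2(t+1)&=[U_i^2(t)-\mu_i^{\rm in}(t)]^++\mu_i^{\rm out}(t),\\
U_j(t+1)&=[U_j(t)-d_j(t)]^++\mu_j^{\rm in}(t).
\end{aligned}\tag{4}$$

Let $U(t)$ be the vector of all queues, and let $\bar U=\limsup_t\frac1t\sum_{\tau<t}E\{\|U(\tau)\|_1\}$ be the average backlog.

*Definition 3.2:* A policy is *backlog-based with resolution* $\Delta>0$ if $\mu(t)=\phi_t(\hat U(t),S(t),d(t),\xi)$, where the measurable maps $\phi_t$ take admissible values and one of the following holds.

1. *Rounded readings:* $\hat U(t)=\Delta\lfloor U(t)/\Delta\rfloor$.
2. *Noisy readings:* $\hat U(t)$ is $U(t)$ plus fresh independent errors, uniform on $[-\Delta/2,\Delta/2]$.
3. *Lipschitz rule:* $\hat U(t)=U(t)$ and $\|\phi_t(u,\cdot)-\phi_t(u',\cdot)\|_1\le\|u-u'\|_\infty/\Delta$ for all $u,u'\ge0$.

Case 1 with $\Delta=1$ includes every rule that reads the backlog exactly and ships whole units. We do not treat arbitrary functions of exact real backlogs, since the digits of one real number can hold unlimited information.

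## IV. Performance of the queue-based algorithm

### A. Algorithm description

Put $W_1=0$, $W_i=U_i^1-U_i^2$ at internal nodes, and $W_j=U_j$ at retailers. In this notation, rules (22)–(29) of [5] choose an admissible $\mu(t)$ that maximizes

$$\delta h(\mu)+\sum_{e=(i,j)}\big(W_i(t)-W_j(t)\big)\mu_e.\tag{5}$$

We call this the *MGB algorithm*. Its *rounded version* computes the weights from $\lfloor U(t)\rfloor$, and is backlog-based with resolution $1$.

### B. Performance analysis

The following lemma bounds the queues here and in Section VI.

*Lemma 4.1:* Let $w_i(0)=0$, $w_1(t)=0$, $w_j(t)\ge0$ for $j\in\mathcal R$, and $|w_i(t+1)-w_i(t)|\le D_1$. Call a link $(i,j)$ *open* in slot $t$ if $w_j(t)\le w_i(t)+D_2$, where $D_2\geq 0$. Suppose that $w_i$ increases only when a link entering $i$ is open, and that at internal nodes it decreases only when a link leaving $i$ is open. Then, with $D=D_1+D_2$, we have $|w_i(t)|\le4D$ at every node and $w_i(t)-w_j(t)\le3D$ on every link $(i,j)$.

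*Proof:* We show by induction on $t$ that $-(4-l)D\le w_i(t)\le lD$ in layer $l$. A value that increases ends at most at $(l-1)D+D_2+D_1=lD$. A value that decreases at an internal node ends at least at $-(3-l)D-D_2-D_1=-(4-l)D$. The remaining cases hold by hypothesis. Both claims follow from these bounds. ■

*Theorem 4.1:* Let Assumptions 2.1–2.3 hold, with $p_e\ge p>0$ for all $e$. For every $\delta>0$, the MGB algorithm and its rounded version are feasible, keep every queue at most $4\delta G+19C$, and satisfy

$$J\ge p\,h^*-\frac{6C^2}{\delta}.\tag{6}$$

*Proof:* Rounding changes each $W_i$ by at most $1$. Hence $\mu_e(t)>0$ on $e=(i,j)$ implies $W_j\le W_i+\delta G+2$, since otherwise setting $\mu_e=0$ would strictly improve the objective. At an internal node, (4) shows that $W_i$ changes by

$$\mu_i^{\rm in}+\min\{U_i^2,\mu_i^{\rm in}\}-\mu_i^{\rm out}-\min\{U_i^1,\mu_i^{\rm out}\}.$$

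Lemma 4.1 therefore applies with $D_1=2C$ and $D_2=\delta G+2$, and gives $|W_i|\le4\delta G+16C$.

The sum $U_i^1+U_i^2$ changes by $[\mu_i^{\rm in}-U_i^2]^++[\mu_i^{\rm out}-U_i^1]^+\le C$. It can increase only if one of the two queues is below $C$, in which case the sum is at most $|W_i|+2C$. This proves the queue bound. Each queue dominates its cumulative input minus its cumulative offered service, so feasibility follows.

Next, let $V=\frac12\|U\|_2^2$. For nonnegative $u,v,w$,

$$([u-v]^++w)^2\le u^2+v^2+w^2+2u(w-v).\tag{7}$$

Summing over the queues gives

$$V(t+1)-V(t)\le2C^2+\sum_{e=(i,j)}(W_j-W_i)\mu_e-\sum_{j\in\mathcal R}W_jd_j.$$

Rounding changes (5) by at most $2C$ at any admissible flow, so $\mu(t)$ maximizes (5) to within $4C\le4C^2$. Consequently, for every admissible $\nu$,

$$V(t+1)-V(t)-\delta h(\mu)\le6C^2-\delta h(\nu)+\sum_{e=(i,j)}(W_j-W_i)\nu_e-\sum_{j\in\mathcal R}W_jd_j.\tag{8}$$

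On each active link choose $\nu_e=x_e^*$ with probability $p/p_e$, and set $\nu_e=0$ in all other cases. This flow is admissible because $\sum_{e\in\mathcal L_i}x_e^*\le c_i$. It is independent of $U(t)$, and it satisfies $E\{\nu\}=px^*$ and $E\{h(\nu)\}=ph^*$. Taking expectations in (8) and using (2), we obtain

$$E\{V(t+1)-V(t)\}-\delta E\{h(\mu(t))\}\le6C^2-\delta ph^*.$$

Sum over $t$ and use $V(0)=0$, $V\ge0$ and Jensen's inequality to get (6). ■

## V. Lower bounds on memory and backlog

### A. Construction of the supply chain

Fix $\epsilon\in(0,1)$ and define

$$a=\frac\epsilon6,\qquad k=\Big\lceil\ln\frac1a\Big\rceil,\qquad K=\frac{k}{2a^3},\qquad\beta=\frac aK=\frac{\epsilon^4}{648k}.$$

The chain has one manufacturer, $m$ warehouses supplied by it, and $n$ retailers. Each warehouse is linked to every retailer, and $\mathcal E$ denotes the set of these $mn$ links. Thus $N=2m+n+2$ and $|\mathcal L|=mn+2m+1$.

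The firm and the manufacturer have capacity $mn$, both nodes of each warehouse have capacity $n$, and each retailer has constant demand $m$. Links outside $\mathcal E$ never fail and have $h_e=0$. Links in $\mathcal E$ have linear revenue and quadratic cost:

$$h_e(x)=x-ax^2.$$

We may therefore take $G=1$ and $C=5mn$.

A labeling $\theta$ declares each link of $\mathcal E$ *fragile* or *sturdy*. Put $\pi_e=k/n$ for fragile links and $\pi_e=K/n$ for sturdy links. Each slot is *normal* with probability $\rho$ and *disrupted* otherwise. Given the type of the slot, the links of $\mathcal E$ are independent. Link $e$ is active with probability $\pi_e$ in a disrupted slot, and with probability $1-(1-\rho)\pi_e/\rho$ in a normal slot.

We use two families of distributions, each indexed by $\theta$.

- *Correlated family:* $\rho=p\in(0,1-\epsilon]$ and $n\ge2K/p$. Every link of $\mathcal E$ has availability exactly $p$, whatever $\theta$ is.
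- *Independent family:* $\rho=0$ and $n\ge K$. There are no normal slots, so links fail independently, with availability at least $k/n$.

*Lemma 5.1:* In both families, $h^*\ge(1-2a)mn$ for every $\theta$.

*Proof:* In each type of slot, every link of $\mathcal E$ is active with probability at least $k/n$. For normal slots this holds because $\pi_e\le p/2$, which makes that probability at least $1/2\ge k/n$.

Knowing $\theta$ and the type of the slot, discard active links at random so that each link is retained independently with probability exactly $k/n$. Each warehouse ships $n$ units on a uniformly chosen retained link, if it has one. By symmetry, each link of $\mathcal E$ has mean flow

$$x=1-(1-k/n)^n\in[1-a,1].$$

Replacing these flows by their conditional expectations given $S(t)$ yields a stationary policy with the same means. Constant upstream flows of $nx$ per warehouse then satisfy (1). Finally, $x-ax^2\ge1-2a$. ■

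Halving this policy leaves every flow positive and every capacity and demand constraint slack. Small changes to the upstream flows then show that the interior point condition of [5] (Assumption 3.2 there) holds as well.

### B. The flow that a summary can place on fragile links

We now draw the labels independently, each link being sturdy with probability $\eta=4a^2$. Sturdy links are then too few to earn much profit, yet they make up most of the active links in a disrupted slot. Below, $H$ denotes entropy and $I$ mutual information.

*Lemma 5.2:* Let $Z$ be a countably valued random variable, depending on $\theta$ in any way. Given $(\theta,Z)$, draw $S$ as in a disrupted slot, and let $\mu=\phi(Z,S)$ be admissible. Then

$$E\Big\{\sum_{e\text{ fragile}}\mu_e\Big\}\le amn+K\,H(Z).\tag{9}$$

*Proof:* We generate $S$ in two steps. Independently of $(\theta,Z)$, put each link of $\mathcal E$ in a set $A$ with probability $K/n$, and toss a coin $\chi_e$ that equals $1$ with probability $k/K$. All these choices are independent. Declare $e$ active if $e\in A$ and, in addition, $e$ is sturdy or $\chi_e=1$. This gives the required distribution. The variable $Y=(A,\chi,\theta_A)$ determines $S$ and the labels of all active links.

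We first bound $I(Z;Y)$ by the chain rule argument behind Shearer's lemma [1]. Order the links, and set $I_e=H(\theta_e)-H(\theta_e\mid Z,\theta_{<e})$. Since the labels are independent, $\sum_eI_e=I(Z;\theta)\le H(Z)$. For a fixed set $B\subseteq\mathcal E$,

$$I(Z;\theta_B)=\sum_{e\in B}\big[H(\theta_e)-H(\theta_e\mid Z,\theta_{\{f\in B:f<e\}})\big]\le\sum_{e\in B}I_e,$$

because conditioning does not increase entropy. As $(A,\chi)$ is independent of $(\theta,Z)$,

$$I(Z;Y)=\sum_BP\{A=B\}\,I(Z;\theta_B)\le\frac Kn H(Z).\tag{10}$$

Let $F_i\in[0,1]$ be the flow that warehouse $i$ sends on fragile links, divided by $n$. Then $F=\sum_iF_i$ is a function of $(Z,Y)$. Let $P$ be the law of $(Z,Y)$, and let $Q$ be the product of its two marginals.

Under $Q$, conditionally on $(Z,S)$, the flow is fixed and the labels of the active links are independent. Each active link is fragile with probability

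$$\frac{(1-\eta)k}{(1-\eta)k+\eta K}\le\frac{k}{\eta K}=\frac a2.$$

So under $Q$ the $F_i$ are conditionally independent, with conditional means at most $a/2$. Since $2^x\le1+x$ on $[0,1]$,

$$E_Q\{2^F\}\le(1+a/2)^m\le2^{am}.$$

Jensen's inequality now gives the Donsker–Varadhan bound

$$E_P\{F\}-I(Z;Y)=E_P\Big\{\log\frac{2^F\,Q(Z,Y)}{P(Z,Y)}\Big\}\le\log E_Q\{2^F\}\le am.$$

Multiply by $n$ and apply (10). ■

### C. Main result

*Theorem 5.1:* Consider either family of Section V-A. Let a policy with a summary be chosen with knowledge of everything except $\theta$. If

$$J\ge(\rho+\epsilon)h^*\quad\text{for every }\theta,$$

then its memory satisfies $M\ge\beta mn$ for some $\theta$.

*Proof:* For later use, we allow $\mu(t)$ to differ from the right-hand side of (3) by at most $1$ in the $\ell_1$ norm.

Draw $\theta$ as in Section V-B, independently of $\xi$, and fix a slot $t$. The type of this slot is independent of $(\theta,Z(t),\xi)$. If the slot is normal, the flow on $\mathcal E$ is at most $mn$. If it is disrupted, we apply Lemma 5.2 conditionally on $\xi$, recalling that the demands are constant. The condition on the code lengths gives $H(Z(t)\mid\xi)\le E\{\ell(Z(t))\}$. Therefore

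$$E\Big\{\sum_{e\text{ fragile}}\mu_e(t)\Big\}\le(\rho+a)mn+1+K\,E\{\ell(Z(t))\}.\tag{11}$$

Let a superscript $\theta$ denote a quantity computed under that labeling. Since $h_e(x)\le x$ and $h_e(x)\le1/(4a)$,

$$h(\bar\mu^\theta(t))\le\sum_{e\text{ fragile}}\bar\mu_e^\theta(t)+\frac{|\{e\text{ sturdy}\}|}{4a}.$$

The last term has mean $\eta mn/(4a)=amn$. We average over $\theta$, use (11) and let $t\to\infty$. As there are finitely many labelings, this yields

$$E\{J^\theta\}\le(\rho+2a)mn+1+K\,E\{M^\theta\}.$$

On the other hand, the hypothesis, Lemma 5.1 and $\rho+\epsilon\le1$ give

$$J^\theta\ge(\rho+\epsilon)(1-2a)mn\ge(\rho+4a)mn$$

for every $\theta$. Hence $K\,E\{M^\theta\}\ge2amn-1\ge amn$, where we used $an\ge aK\ge1$. Some $\theta$ therefore has $M^\theta\ge\beta mn$. ■

*Corollary 5.1:* Consider the correlated family with $m=n$, so that $N=3n+2$. Suppose that a backlog-based policy with resolution $\Delta$, chosen without knowledge of $\theta$, satisfies $J\ge(p+\epsilon)h^*$ for every $\theta$. Then for some $\theta$,

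$$\bar U\ge\Delta\big(2^{\beta n/12-1/2}-1\big).\tag{12}$$

*Proof:* We construct a summary in each case of Definition 3.2.

In cases 1 and 3, take $Z(t)=\lfloor U(t)/\Delta\rfloor$. In case 1 the policy has the form (3). In case 3 its flow is within $\ell_1$ distance $1$ of $\phi_t(\Delta Z(t),\cdot)$, which the proof of Theorem 5.1 allows.

In case 2, add to the seed independent vectors $v(t)$ with independent entries uniform on $[0,1)$, and take $Z(t)=\lfloor U(t)/\Delta+v(t)\rfloor$. Given the past, the vector $\Delta(Z(t)-v(t)+\frac12)-U(t)$ has independent entries uniform on $[-\Delta/2,\Delta/2]$. The noisy policy can thus be realized, with the same law, in the form (3).

In all three cases $E\{Z(t)\}\le E\{U(t)\}/\Delta$ entrywise. Use the lengths $\ell(z)=\sum_l\big(1+2\log(1+z_l)\big)$, which are valid because $\sum_{z\ge0}\frac1{2(1+z)^2}<1$. There are $5n+2\le6n$ queues, so Jensen's inequality gives

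$$M\le6n\big(1+2\log(1+\bar U/\Delta)\big).$$

For some $\theta$ we have $M\ge\beta n^2$, and (12) follows. ■

*Remark 5.1:* On the same chains $h^*\ge2n^2/3$. By Theorem 4.1, the rounded MGB algorithm with $\delta=225n^2/\epsilon$ earns at least $(p-\epsilon)h^*$ with $\bar U=O(n^3/\epsilon)$. At resolution $1$, the required backlog therefore jumps from polynomial to exponential at the fraction $p$.

*Remark 5.2:* The proof of Corollary 5.1 uses the number of queues but not the dynamics (4). It applies equally to nonnegative prices, learned multipliers or other virtual queues. If these have polynomial size and inverse polynomial resolution, then $\Omega(|\mathcal L|/\log N)$ of them are needed to guarantee the fraction $p+\epsilon$ on these chains.

## VI. A flow control algorithm that matches the memory bound

The following algorithm combines the auxiliary variables of [11], [9] with the longest connected queue rule of [13]. We round the auxiliary variables at random to whole lots, which keeps the link counters small. For independent failures we use the observation from [8] that a server with many nonempty queues almost always finds one of them connected.

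### A. Algorithm description

Fix $\gamma\in(0,1)$. A *lot* on link $e=(i,j)$ consists of $c_e=c_i$ units. Each link has a counter $q_e$ of lots ordered but not yet shipped. Each node has an integer $X_i$ and a price $\lambda_i=\gamma GX_i/C$, with $X_1\equiv0$. All variables start at zero, and ties are broken by a fixed rule. Each slot consists of three steps, which use the values at the start of the slot.

- *Ordering:* Each node $i\notin\mathcal R$ chooses $y_e\ge0$, $e\in\mathcal L_i$, with $\sum_{e\in\mathcal L_i}y_e\le(1-\gamma)c_i$, to maximize
$$\sum_{e=(i,j)\in\mathcal L_i}\big[h_e(y_e)+(\lambda_i-\lambda_j-\gamma Gq_e)y_e\big].\tag{13}$$
It then orders at most one lot, choosing link $e$ with probability $y_e/c_i$. Let $o_e\in\{0,c_e\}$ be the quantity ordered on $e$.
- *Shipping:* Among its active outgoing links with $q_e>0$, if there are any, each node picks one with the largest counter and ships one lot on it. This defines $\mu(t)$.
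- *Updating:* Set $q_e\leftarrow q_e+(o_e-\mu_e)/c_e$. At internal nodes set $X_i\leftarrow X_i+o_i^{\rm in}-o_i^{\rm out}$. At retailers set $X_j\leftarrow[X_j-d_j]^++o_j^{\rm in}$.

The summary is $Z(t)=(X(t),q(t))$. No knowledge of the distribution is used.

### B. Performance analysis

*Theorem 6.1:* Let Assumptions 2.1–2.3 hold. The algorithm is feasible, satisfies $J\ge h^*-3\gamma GC$, and admits code lengths for which

$$M\le|\mathcal L|\log\frac9\gamma+N\log\frac{17C}\gamma.\tag{14}$$

Suppose in addition that the links leaving each node are mutually independent, with availability at least $p>0$. Then, with $\kappa=\lceil p^{-1}\ln(2/\gamma)\rceil$, a second fixed code gives

$$M\le\frac{10\kappa}{\gamma}N\log N+N\log\frac{17C}\gamma.\tag{15}$$

*Proof:* By (13), $y_e>0$ on $e=(i,j)$ implies

$$\gamma Gq_e\le G+\lambda_i-\lambda_j.\tag{16}$$

Each price changes by at most $\gamma G\le G$ per slot. Lemma 4.1 thus applies to the prices with $D_1=D_2=G$. It gives $|X_i|\le8C/\gamma$, and $\lambda_i-\lambda_j\le6G$ on every link. By (16), a counter increases only when it is at most $7/\gamma$, so $q_e\le8/\gamma$ at all times. A fixed-length code now gives (14).

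Let $\bar y(t)=\frac1t\sum_{\tau<t}E\{y(\tau)\}$, which is also the time average of $E\{o(\tau)\}$. Since the counters are bounded, $\bar y(t)-\bar\mu(t)\to0$. Since the $X_i$ are bounded, the limit points of $\bar y(t)$ satisfy (1). This proves feasibility.

For the profit, define

$$V=\frac{\gamma G}{2C}\sum_iX_i^2+\frac{\gamma G}2\sum_ec_eq_e^2.$$

Expand the squares, using (7) at the retailers. The second-order terms of the first sum total at most $\gamma GC$. So do those of the second, because each node orders at most one lot and ships at most one. Hence

$$V(t+1)-V(t)\le2\gamma GC-\sum_{e=(i,j)}(\lambda_i-\lambda_j-\gamma Gq_e)o_e-\gamma G\sum_eq_e\mu_e-\sum_{j\in\mathcal R}\lambda_jd_j.$$

Condition on $Z(t)$. The mean of $o$ is $y$, and $y$ does at least as well in (13) as $(1-\gamma)x^*$. The shipping rule maximizes $\sum_eq_e\mu_e$ over admissible flows, so this sum has conditional mean at least $\sum_eq_ex_e^*$. Together with (2), these facts give

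$$E\{V(t+1)-V(t)\}-E\{h(y(t))\}\le2\gamma GC-h((1-\gamma)x^*)\le3\gamma GC-h^*.$$

The last step uses concavity, $h(0)=0$ and $h^*\le GC$. Summing over $t$ and applying Jensen's inequality, we get $h(\bar y(t))\ge h^*-3\gamma GC$. The bound on $J$ follows from $\bar y(t)-\bar\mu(t)\to0$ and the continuity of $h$.

It remains to prove (15). Let $\sigma_i=\sum_{e\in\mathcal L_i}q_e$. If $\sigma_i\ge8\kappa/\gamma$, then at least $\kappa$ of these counters are positive. By independence, node $i$ then ships a lot with probability at least $1-(1-p)^\kappa\ge1-\gamma/2$, while it orders one with probability at most $1-\gamma$.

Put $w=[\sigma_i-8\kappa/\gamma]^+$. We have $w(t+1)\le|w(t)+\sigma_i(t+1)-\sigma_i(t)|$, and $\sigma_i$ changes by at most one per slot. Therefore

$$E\{w(t+1)^2-w(t)^2\}\le1-\gamma E\{w(t)\}.$$

Summing over $t$ shows that the time average of $E\{\sigma_i\}$ is at most $(8\kappa+1)/\gamma$.

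Encode the counters of node $i$ by listing the destination of each outstanding lot, followed by $i$ itself as a terminator. This is a prefix code over $N$ symbols, of length $(\sigma_i+1)\log N$ bits. Summing over the nodes, and encoding $X$ as before, gives (15). ■

*Remark 6.1:* On the chains of Section V, $3\gamma GC\le23\gamma h^*$. Fix $\epsilon$ with $\rho+\epsilon<1$, and take $\gamma=(1-\rho-\epsilon)/23$. Theorems 5.1 and 6.1 then have the following consequences, with constants depending on $\rho$ and $\epsilon$.

- In the correlated family with $m=n$, the least memory that guarantees the fraction $p+\epsilon$ is $\Theta(N^2)$ bits. If the same links failed independently, with the same availability $p$, then $O(N\log N)$ bits would suffice.
- In the independent family with $m\ge n$, write $p=k/n$ for the lower bound on availability. The least memory that guarantees the fraction $\epsilon$ lies between $\Omega(N/p)$ and $O((N/p)\log N)$. So the factor $1/p$ in (15) is necessary, up to a logarithm.

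## VII. Single-branch example

The MGB algorithm is already suboptimal on the smallest topology of [5], with one manufacturer, one warehouse and one retailer.

Fix $p\in(0,1)$ and $r\ge1$. Let all capacities be $c=\lceil1/p\rceil$ and let the demand be $2$. The first three links never fail and cost nothing. The last link has availability $p$, revenue $x$ and cost $x^{r+1}/(r+1)$. The mean flows $(\frac14,\frac12,\frac34,1)$ and their reversal verify the interior point condition of [5].

*Proposition 7.1:* On this chain $h^*=r/(r+1)$, and for every $\delta>0$ the MGB algorithm satisfies

$$J\le\frac{(r+1)p-p^{r+1}}{r}\,h^*+\frac{6c}\delta.\tag{17}$$

*Proof:* The profit $h_e$ of the last link is maximized at $x=1$, which is attainable because $pc\ge1$.

Each of the first three links $(i,j)$ carries flow only if $W_j\le W_i$, and $W_j$ rises by at most $2c$ per slot. By induction along the chain, $W\le6c$ at the warehouse exit.

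A positive flow $\mu$ on the last link therefore satisfies $\delta(1-\mu^r)+6c\ge0$, so $\mu\le1+6c/\delta$. The average flow on that link is then at most $p+6c/\delta$. Since $h_e$ is increasing on $[0,1]$ and $h_e'\le1$, we get $J\le h_e(p)+6c/\delta$, which is (17). ■

For a quadratic cost ($r=1$) and $p=1/2$, the algorithm earns at most three quarters of the optimal profit as $\delta\to\infty$. This contradicts inequality (37) in Theorem 5.2 of [5]. As $r\to\infty$, the coefficient in (17) tends to $p$, so the factor in (6) is exact.

The proof in [5] replaces the expected one-slot profit $E\{h(\nu)\}$ of a comparison policy by $h(E\{\nu\})$. Concavity gives only $E\{h(\nu)\}\le h(E\{\nu\})$, which is the wrong direction for that step. This is the gap that auxiliary variables are designed to close [9].

## VIII. Conclusions

When every link has availability at least $p$, the algorithm of [5] guarantees in the limit exactly the fraction $p$ of the optimal profit. Under unknown, correlated failures, no backlog-based policy of fixed resolution improves this worst-case fraction by a constant unless its backlog is exponential in the number of nodes. The obstacle is memory: on the chains we constructed, a constant number of bits per link is both necessary and sufficient.

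The constant $\beta$ is small and we have not optimized it, so the lower bound is a statement about large networks. We leave open the best dependence on $\epsilon$, and the best fraction attainable by backlog-based policies when links fail independently with a fixed probability.
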